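\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Mixing Time Bounds for Graphical Record Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical record linkage finds duplicates in noisy databases by clustering the records around latent entities. Its posterior is explored by Gibbs sampling, but existing performance bounds do not say whether the sampler reaches the posterior in any feasible time. We prove that it does so in polynomial time. Consider $n$ records with a fixed number of fields, whose values have probabilities of order $n^{-a}$ for finitely many exponents $a$. If the exponents avoid finitely many hyperplanes, then with high probability the standard Gibbs sampler mixes, up to relabeling, in $n^{O(1)}$ sweeps from every starting state. The latent entities are unknown and of order $n$ in number, the sampler's clusters may have any size, and the distortion probability may be any constant. We extend the bound to a class of Kolchin partition models, and we show that the degree of the polynomial must grow at least linearly with the number of fields.
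\end{abstract}

\section{Introduction}

Record linkage, or entity resolution, is the task of deciding which records in a collection of databases describe the same individual. The graphical approach of \cite{shf,steorts15} regards each record as a distorted copy of a latent entity and reports a posterior distribution over the links. The posterior is a sum over all partitions of the records, so in practice it is replaced by the output of a Markov chain.

Steorts, Barnes and Neiswanger \cite{sbn} asked how well the latent entities and the linkage structure can be recovered in these models. They bounded the misclassification probability by Fano's inequality, and they observed in simulations that a Gibbs sampler does nearly as well as an exact sampler. Both findings condition on the true latent entities, which were held fixed during sampling to prevent label switching. This removes the interaction between records. It leaves open whether the sampler that is actually used, which has to discover the entities, is a valid substitute for an exact one.

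We show that it is, after polynomially many sweeps and provided that the frequencies of the field values are not critically scaled (Theorem~\ref{thm:main}). The guarantee is in total variation for the whole posterior. It needs no warm start, no blocking and no small distortion, and it does not assume that the true linkage can be recovered. Theorem~\ref{thm:lower} shows that no single polynomial works for every number of fields. Theorem~\ref{thm:kp} extends the upper bound to Kolchin partition (KP) models.

The posterior is a distribution on weighted hypergraph matchings, and two features make it hard to analyze. True clusters have polynomially large weights. False clusters are mostly light, but their total weight at each record is of order one, so they are not a small perturbation. We contract the heavy structures, show that the remaining interaction is almost purely repulsive, and control that interaction through its sign.

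\subsection{Prior work}

The distortion mechanism goes back to \cite{copas}. Faster samplers for record linkage were developed in \cite{zanella20,dblink}, and KP priors were introduced to the area in \cite{zanella16}. Statistical limits were studied in \cite{sbn,jld}, and sharp recovery thresholds are known for aligning two databases \cite{cullina} or several \cite{wanghu}. These works do not give mixing time bounds for the latent entity sampler.

For two files without duplicates, the posterior is a distribution on graph matchings, and the algorithms of \cite{js,jsv} apply. Recent work on that case treats local approximation of the posterior \cite{fwy} and perturbed Gibbs updates \cite{lsz}. Once an entity may have three records, maximum matching is NP-hard \cite{karp}, and the approximate counting algorithm of \cite{syz} requires weights below a uniqueness threshold. For general mixture models there are examples of exponentially slow Gibbs sampling \cite{tosh}, and scaling limits with a fixed number of components \cite{amz}. To our knowledge, no polynomial mixing bound was known for graphical record linkage.

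Several of our tools are borrowed. Lemma~\ref{lem:bochner} is the Bochner method of \cite{bcdp,kko}, in the form of the criterion in \cite{cccyz,gobel}. Our grouping and counting of accidental agreements follow the theory of extensions in sparse random graphs \cite{spencer}. Our atoms are defined as in info-clustering \cite{chan}. We also use polymer dynamics \cite{polymer}, path comparison \cite{dsc}, and the view of a Gibbs sweep as a product of projections \cite{clm}. What is new is the reduction of the linkage posterior, with its unbounded weights and cluster sizes, to a system that satisfies the Bochner criterion.

Section~\ref{sec:model} gives the model. Section~\ref{sec:bounds} gives the bounds for the Gibbs sampler, and section~\ref{sec:kp} treats KP models. Sections~\ref{sec:disc} and~\ref{sec:future} discuss the results and open problems. The appendices contain the derivations.

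\section{Bayesian Record Linkage}\label{sec:model}

\subsection{Categorical and String Data}

We pool the databases into records $i=1,\dots,n$ with fields $\ell=1,\dots,p$. There are $N$ latent entities $Y_j$. The label $\Lambda_i$ links record $i$ to an entity, and $z_{i\ell}$ indicates distortion. With all draws independent,
\begin{equation}\label{model}
\begin{gathered}
Y_{j\ell}\sim\theta_\ell,\qquad \Lambda_i\sim\text{Uniform}(1,\dots,N),\qquad z_{i\ell}\sim\text{Bernoulli}(\beta_\ell),\\
X_{i\ell}=Y_{\Lambda_i\ell}\ \text{ if } z_{i\ell}=0,\qquad
X_{i\ell}\sim F_\ell(\cdot\mid Y_{\Lambda_i\ell})\ \text{ if } z_{i\ell}=1 .
\end{gathered}
\end{equation}
A categorical field has $F_\ell(v\mid v')=\theta_\ell(v)$ \cite{shf}. A string field has $F_\ell(v\mid v')\propto\theta_\ell(v)e^{-c\,d(v,v')}$ for a distance $d$ \cite{steorts15}. As in the bounds of \cite{sbn}, we take $\theta$ and $\beta$ as given. We write $\Pi$ for the posterior of $(\Lambda,Y,z)$.

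\subsection{Assumptions}

Fix $p$, a constant $A$ and a finite set $\mathcal A\subset[0,\infty)$, and let $n\to\infty$. Values of different fields are regarded as different symbols.
\begin{itemize}
\item[(A1)] $n\le N\le An$, both $\beta_\ell$ and $1-\beta_\ell$ are at least $1/A$, and $F_\ell(v\mid v')/\theta_\ell(v)\in[1/A,A]$.
\item[(A2)] Each value $v$ of field $\ell$ has a \emph{rarity} $a(v)\in\mathcal A$ with $\theta_\ell(v)\,n^{a(v)}\in[1/A,A]$.
\end{itemize}
This includes the customary choice $N=n$, categorical fields, and string fields with $c\,d$ bounded. A field such as sex has rarity zero, and one field may contain both common and rare values.

For a set $y$ of values let $a(y)=\sum_{v\in y}a(v)$. The \emph{gain} of a list of such sets is
\begin{equation}\label{gain}
g(y_0,\dots,y_r)=\sum_{j}a(y_j)-a\Big(\bigcup_j y_j\Big)-r
=\sum_v a(v)\big(\#\{j:v\in y_j\}-1\big)_+-r .
\end{equation}
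It is nondecreasing in each set. It also obeys a \emph{chain rule}: if the list is divided into groups, its gain is the sum of the gains of the groups plus the gain of the list of their unions.

A \emph{partial record} is a set with at most one value from each field. Partial records are \emph{compatible} if their union is a partial record. Put $L=2^p$.
\begin{itemize}
\item[(A3)] For some fixed $\eta>0$, all positive rarities are at least $\eta$, and $|g(y_0,\dots,y_r)|\ge\eta$ for all compatible partial records with $1\le r\le L$.
\end{itemize}
As \eqref{weight} will show, $n^g$ is the order of the posterior odds for merging records on the evidence $y_0,\dots,y_r$. So (A3) excludes scalings at which these odds are of order one. It fails only when the rarities lie on one of finitely many hyperplanes. For example, if field $\ell$ is uniform on $\lceil n^{a_\ell}\rceil$ values, (A3) holds whenever $\sum_\ell m_\ell a_\ell\ne r$ for all integers $1\le r\le L$ and $0\le m_\ell\le r$.

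\begin{itemize}
\item[(A4)] The true labels and distortion indicators are arbitrary, except that each entity has at most $s_n=o(\log n)$ records. Given them, the latent values and the data are drawn from \eqref{model}.
\end{itemize}
If everything is drawn from \eqref{model}, the largest entity has $O(\log n/\log\log n)$ records with high probability. Thus (A4) covers that case, and it also allows the priors on $\Lambda$ and $z$ to be wrong.

Throughout, $C$ denotes a constant that depends only on $p,A,\mathcal A,\eta$ and may change between occurrences. ``Bounded'' means at most $C$.

\subsection{The Posterior on Partitions}

Let $x_i$ be the set of values of record $i$. Its \emph{mask} $y_i\subseteq x_i$ consists of the values with $z_{i\ell}=0$. A \emph{block} $B$ is a nonempty set of records equipped with compatible masks. Its \emph{signature} $y_B$ is the union of the masks, and $g(B)$ is the gain of the list of masks. A \emph{configuration} $\sigma$ is a partition of the records into blocks. It describes $(\Lambda,z)$ up to relabeling. We write $|\sigma|$ for its number of blocks and $\sigma_{-i}$ for the configuration with record $i$ deleted.

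Given a latent entity $y$, the likelihood of record $i$ and its mask, divided by $\prod_\ell\theta_\ell(x_{i\ell})$, is
\[
\lambda_i(y)=I(y_i\subseteq y)\prod_{\ell:z_{i\ell}=0}\frac{1-\beta_\ell}{\theta_\ell(x_{i\ell})}\prod_{\ell:z_{i\ell}=1}\frac{\beta_\ell F_\ell(x_{i\ell}\mid y_\ell)}{\theta_\ell(x_{i\ell})} .
\]
This is within a bounded factor of $I(y_i\subseteq y)\,n^{a(y_i)}$. Summing out $Y$ gives the posterior
\begin{equation}\label{post}
\pi(\sigma)\propto \frac{V(|\sigma|)}{n^{|\sigma|}}\prod_{B\in\sigma}w(B),\qquad
w(B)=h(|B|)\,n^{1-|B|}\sum_y\theta(y)\prod_{i\in B}\lambda_i(y).
\end{equation}
Here $\theta=\bigotimes_\ell\theta_\ell$, $V(k)=N!/(N-k)!$ and $h\equiv1$. Section~\ref{sec:kp} allows other $V$ and $h$. In every case,
\begin{equation}\label{weight}
C^{-|B|}\,n^{g(B)}\le w(B)\le C^{|B|}\,n^{g(B)} .
\end{equation}

\section{Mixing Bounds for Record Linkage}\label{sec:bounds}

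One \emph{sweep} of the Gibbs sampler draws $\Lambda$, $Y$ and $z$ from their full conditionals, in any fixed order. A sweep takes polynomial time. Since labels carry no meaning, call an event or function \emph{symmetric} if it is invariant under permutations of the $N$ labels. Let $\tmix(\varepsilon)$ be the least number of sweeps after which, from every state in the support of $\Pi$, every symmetric event has probability within $\varepsilon$ of its posterior probability.

\subsection{A Polynomial Upper Bound}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). With probability $1-o(1)$ over the data,
\[
\tmix(\varepsilon)\le n^{C}\log(2/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1).
\]
\end{theorem}

\begin{rem}
The partition, the number of distinct entities, their true values and the linkage error relative to the true partition are all symmetric. Their joint law under the Gibbs sampler is therefore within $\varepsilon$ of their law under an exact sampler.
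\end{rem}

\begin{proof}
For a distribution $\mu$ on configurations, let $\cE_\mu(f)=\sum_i\E_\mu\Var_\mu(f\mid\sigma_{-i})$. The main work is the inequality
\begin{equation}\label{poincare}
\Var_\pi f\le n^C\,\cE_\pi(f)\qquad\text{for all }f,
\end{equation}
which is part of Theorem~\ref{thm:kp} and is derived in Appendix~\ref{app:kp}. Here we transfer it to the sweep.

The three updates act on $L^2(\Pi)$ as orthogonal projections $E_\Lambda,E_Y,E_z$, and they preserve symmetry. Let $f$ be symmetric with mean zero. Then $\bar f=E_Yf$ is a function of $\sigma$.

Fix $i$. Let $S_1$ mark every field of record $i$ as distorted, and let $S_2$ move record $i$ to the least label that no other record uses. The maps $S_1$ and $S_2S_1$ are at most $2^pN$-to-one, and they lower $\Pi$ by a factor of at most $n^C$. The configuration produced by $S_2S_1$ depends only on $\sigma_{-i}$. Also $E_z\bar f$ is invariant under $S_1$, and $E_\Lambda\bar f$ is invariant under $S_2$. Hence
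\[
\E\Var(\bar f\mid\sigma_{-i})\le\|\bar f-\bar f\circ S_2S_1\|^2\le n^C\big(\|\bar f-E_z\bar f\|^2+\|\bar f-E_\Lambda\bar f\|^2\big).
\]
We have $\|f\|^2=\|f-\bar f\|^2+\|\bar f\|^2$, and $\|\bar f-E\bar f\|\le\|f-Ef\|+\|f-\bar f\|$ for each projection $E$. So \eqref{poincare} gives $\|f\|^2\le n^C\sum_E\|f-Ef\|^2$.

Write the sweep operator as $G=E_3E_2E_1$, and put $f_0=f$ and $f_k=E_kf_{k-1}$. Then
\[
\|f\|^2-\|Gf\|^2=\sum_{k=1}^3\|f_{k-1}-f_k\|^2,\qquad
\|f-E_kf\|\le\|f-f_k\|\le\sum_{j\le k}\|f_{j-1}-f_j\| .
\]
It follows that $\|Gf\|^2\le(1-n^{-C})\|f\|^2$. Apply this repeatedly to the centered indicator of a symmetric event. Every state in the support has probability at least $e^{-Cn\log n}$, so the $L^2$ bound gives the required bound at every starting state.
\end{proof}

\subsection{A Lower Bound}

The exponent in Theorem~\ref{thm:main} cannot be an absolute constant, even when the model is correct.

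\begin{theorem}\label{thm:lower}
Let $p\ge10$ be even, let $N=n$, and fix $\beta_\ell\in(0,1)$. Let every field be categorical and uniform on $\lceil n^a\rceil$ values, where $a$ is irrational and
\[
\frac1{p-2}\le 2a-1\le\frac1{p-4}.
\]
Then (A1)--(A3) hold. For data drawn from \eqref{model}, with probability $1-o(1)$,
\[
\tmix(1/4)\ge n^{p/8-1-o(1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Kolchin Partition Models}\label{sec:kp}

A KP model draws a number of clusters and then independent cluster sizes, and conditions the total size to be $n$ \cite{pitman,zanella16}. A partition into $k$ clusters then has prior probability proportional to $V(k)\prod_Bh(|B|)$. We consider
\begin{equation}\label{kp}
V(k)=\frac{N!}{(N-k)!}\ \text{ or }\ V(k)=N^k,\qquad h(0)=1,\qquad \frac1A\le\frac{h(j+1)}{h(j)}\le A .
\end{equation}
These priors have a binomial or Poisson number of clusters, with size distribution proportional to $h(j)/j!$. They include the uniform prior on labels. For large $A$ they allow any positive relative frequencies for finitely many cluster sizes. Equations \eqref{post} and \eqref{weight} continue to hold.

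The \emph{collapsed} Gibbs sampler sums out $Y$ and $z$. At each step it picks a uniformly random record and redraws its cluster given the partition of the other records.

\begin{theorem}\label{thm:kp}
Assume (A1)--(A4) and a prior of the form \eqref{kp}. With probability $1-o(1)$ over the data:
\begin{enumerate}
\item[i)] Inequality \eqref{poincare} holds.
\item[ii)] From every starting partition, the collapsed sampler is within total variation distance $\varepsilon$ of the posterior after $n^C\log(2/\varepsilon)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is derived in Appendix~\ref{app:kp}. For (ii), note that $\sigma_{-i}$ determines the partition of the records other than $i$. So if $f$ depends only on the partition, $\cE_\pi(f)$ is at most $n$ times the Dirichlet form of the collapsed sampler. The spectral gap is therefore at least $n^{-C}$. The kernel is an average of projections, and every partition has posterior probability at least $e^{-Cn\log n}$. The claim follows.
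\end{proof}

\section{Discussion of Results}\label{sec:disc}

Theorem~\ref{thm:main} separates the accuracy of a linkage from the cost of computing it. Under \eqref{model} with categorical fields, a constant fraction of the records is distorted in every field and cannot be linked by any method. The posterior can be sampled in polynomial time all the same. In particular, independent runs estimate all pairwise link probabilities to within $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.

Theorem~\ref{thm:lower} shows where the time can go. Its proof uses entities in which no two records share enough values to be linked, although the records together support a common entity. The sampler can assemble such an entity only by passing through improbable partial clusters. These are entities for which a latent entity model improves on pairwise comparison, so a short run may lose part of that advantage.

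The upper bounds have three limitations. The exponent from our proof is large and should not be used to choose a run length. We do not sample $\theta$ or $\beta$, and we do not cover the replacement of $\theta$ by empirical frequencies in \cite{steorts15}. The number of fields is fixed, and string distances are bounded.

\section{Future Directions}\label{sec:future}

We have shown that the standard samplers for graphical record linkage mix in polynomial time away from critical scalings. We do not know what happens when (A3) fails. Accidental agreements with odds of order one can then connect a positive fraction of the records, and our contraction step no longer applies. It would also be useful to find the exact mixing exponent, and to learn whether split and merge moves can beat the bound of Theorem~\ref{thm:lower}.

\appendix

\section{Derivation of Theorem \ref{thm:kp}(i)}\label{app:kp}

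Sections \ref{a:clumps}--\ref{a:sums} divide the records into small atoms and bound the weight of the blocks that join different atoms. Sections \ref{a:cheap}--\ref{a:bochner} prove \eqref{poincare} for a smoothed version of $\pi$. Section \ref{a:drift} removes the smoothing.

We take $n$ large and put $\zeta=\eta/(2L)$. All $o(1)$ terms are uniform over records, blocks and configurations. We often use $C^{o(\log n)}=n^{o(1)}$. A partial record $y$ is \emph{strong} if $a(y)>1$ and \emph{weak} otherwise. Since $g(y,y)=a(y)-1$, (A3) gives $|a(y)-1|\ge\eta$.

\subsection{Accidental Agreements}\label{a:clumps}

In this section an entity is a true entity with at least one record. Its \emph{slots} are its $p$ latent values and the truly distorted cells of its records. Reveal the slots entity by entity, latent values first. Given the past, a slot takes the value $v$ with probability at most $A^2n^{-a(v)}$.

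Fix a set $D$ of $n^{o(1)}$ values and reveal boundedly many new entities. Call one of their slots a \emph{repeat} if its value lies in $D$ or in an earlier one of these slots. For bounded $u$,
\begin{equation}\label{repeat}
\Pr(\text{the repeats have total rarity at least }u)\le n^{-u+o(1)} .
\end{equation}
Indeed, at most $\lceil u/\eta\rceil$ repeats witness the event. There are $n^{o(1)}$ ways to choose these slots and their rarities. Given the past, a slot is a repeat of rarity $a$ with probability at most $n^{-a+o(1)}$.

For a set $Q$ of entities, let $\val(Q)$ be the set of values in its slots, and let $c(Q)$ be the total rarity of its repeats when $D=\emptyset$. Put $\ex(Q)=c(Q)-|Q|+1$. Begin with each entity in a set of its own. Whenever distinct current sets $Q_0,\dots,Q_r$, with $1\le r\le L$, contain compatible partial records $y_j\subseteq\val(Q_j)$ of positive gain, merge them. The final sets are the \emph{clumps}. By \eqref{gain} and (A3), each merge satisfies
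\begin{equation}\label{excess}
\ex(Q_0\cup\dots\cup Q_r)\ge\textstyle\sum_j\ex(Q_j)+\eta .
\end{equation}
A clump is \emph{regular} if it is a single entity with $c(Q)=0$. Thus regular clumps have $\ex=0$ and irregular clumps have $\ex\ge\eta$.

The \emph{shape} of a compatible list $(y_0,\dots,y_r)$, with $r\le L$, specifies which fields each $y_j$ uses and the rarity of the value in each field. There are boundedly many shapes. The shape determines $g_J=g(y_j:j\in\{0\}\cup J)$ for $J\subseteq\{1,\dots,r\}$. It is \emph{light} if $g_J\le-\eta$ for every nonempty $J$. Given $y_0$, a \emph{realization} is a tuple of distinct clumps $(Q_1,\dots,Q_r)$ such that some $y_j\subseteq\val(Q_j)$ complete $y_0$ to a compatible list of that shape.

\begin{lemma}\label{lem:data}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[i)] For every clump $Q$, both $|Q|$ and $c(Q)$ are bounded.
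\item[ii)] For every $y_0$, a light shape with gain $g$ has at most $n^{-g+o(1)}$ realizations. At most $n^{-g-\eta+o(1)}$ of them include an irregular clump, and the same bound holds for those that include any one prescribed clump.
\item[iii)] Every weak $y$ is contained in at most $Cn^{1-a(y)}$ records. At most $n^{1-a(y)-\eta+o(1)}$ of these lie in irregular clumps.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R=(L+1)(1+2L/\eta)$. By \eqref{repeat}, the expected number of sets with $|Q|\le R$ and $\ex(Q)\ge2$ is at most $n^{-1+o(1)}$. Suppose there are none. A set built from fewer than $2/\eta$ merges has at most $1+2L/\eta$ entities. So the first set built from at least $2/\eta$ merges would have $|Q|\le R$, and $\ex(Q)\ge2$ by \eqref{excess}. Hence no such set arises, and every clump has $|Q|\le R$ and $c(Q)\le R+1$.

(ii) Fix an integer $k$. On the event in (i), the $k$th power of the number of realizations is at most the number of sequences of $k$ tuples with the following properties. Each entry is a set of at most $R$ entities with $\ex\ge0$. Any two entries are equal or disjoint. The entries of each tuple are distinct and complete $y_0$ to the given shape.

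We bound the expected number of sequences one tuple at a time, conditioning on the slots of earlier tuples. Let $J$ index the entries of the current tuple that have appeared before. They can be chosen in $O_k(1)$ ways. Given their sizes, the new entries can be chosen in at most $\prod_{j\notin J}n^{|Q_j|}$ ways. Reveal them in order, with $D$ consisting of $y_0$ and the values revealed before. The set $Q_j$ has internal repeats of total rarity $c(Q_j)\ge|Q_j|-1$. In addition, its first slot carrying a value of $y_j$ is a repeat whenever that value lies in $y_0$ or in the partial record of an old or earlier entry. By \eqref{gain}, these additional repeats have total rarity $(g+r)-(g_J+|J|)$. So \eqref{repeat} bounds the conditional expected number of tuples with this $J$ by
\[
n^{g_J-g+o(1)} .
\]
This is $n^{-g+o(1)}$ if $J=\emptyset$, and at most $n^{-g-\eta+o(1)}$ otherwise. If some entry must be irregular, the case $J=\emptyset$ also gains a factor $n^{-\eta}$, because that entry has $\ex\ge\eta$. If some entry must contain a prescribed entity, then $J\ne\emptyset$ for every tuple after the first.

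Now fix $\varepsilon>0$ and take $k$ large. Markov's inequality and a union bound over the polynomially many choices of $y_0$ and of the entity give all three claims with $n^\varepsilon$ in place of $n^{o(1)}$. Let $\varepsilon\to0$ slowly.

(iii) The first count is a sum over entities of independent variables in $[0,s_n]$, with mean at most $Cn^{1-a(y)}$. Since $1-a(y)\ge\eta$, the Chernoff bound and a union bound apply. The second claim follows from (i) and from (ii) for the shape of $(y,y)$.
\end{proof}

From now on we fix data for which Lemma~\ref{lem:data} holds.

\subsection{Atoms and Pieces}\label{a:atoms}

For a set $K$ of records let $x(K)=\bigcup_{i\in K}x_i$. Partition the records of each clump so as to minimize
\[
\sum_K\big(a(x(K))-1-\zeta\big).
\]
The parts are the \emph{atoms}. Each has $o(\log n)$ records, and an atom is regular if its clump is. A value is \emph{shared} in $K$ if it has positive rarity and occurs in at least two records of $K$. A shared value is a latent value or occupies two slots, so by Lemma~\ref{lem:data}(i) an atom has at most $C_1$ shared values, for a constant integer $C_1$. Let $x_i^*$ be the set of values of record $i$ that are shared in its atom. Fix
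\[
m=\lceil2/\zeta\rceil+1,\qquad q=m\,2^{C_1}.
\]

We cut each block into smaller blocks called its \emph{pieces}. Each record with a weak mask is a \emph{weak piece}. The records with strong masks that lie in a common atom form a \emph{strong piece}. A \emph{state} $\tau$ of an atom is a partition of it into pieces, with their masks, and its weight is $W(\tau)=\prod_{P\in\tau}w(P)$. Every configuration induces a state on every atom. The \emph{reference state} $\tau_K^*$ is a fixed maximizer of $W$ among the states of $K$ with at most $q$ pieces.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[i)] If $K_0,\dots,K_r$ are distinct atoms, $1\le r\le L$, and $y_j\subseteq x(K_j)$ are compatible partial records, then $g(y_0,\dots,y_r)\le-\eta$. Every block has at most $L-1$ strong pieces.
\item[ii)] If $|K|\ge2$, then $x_i^*$ is strong for every $i\in K$. Every atom has a reference state.
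\item[iii)] If $K$ is regular and its state $\tau$ has at least two pieces, then $W(\tau)\le n^{-\zeta+o(1)}W(\tau_K^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For atoms of one clump, minimality gives $g(y_0,\dots,y_r)\le g(x(K_0),\dots,x(K_r))\le\zeta r<\eta$. By (A3) the gain is then at most $-\eta$. For partial records from distinct clumps the same bound holds because the merging has stopped. The chain rule gives the general case. Taking $r=1$ shows that two strong pieces of a block cannot have the same signature, and $y_B$ has at most $L-1$ nonempty subsets.

(ii) By minimality, every split of an atom into parts $U_0,\dots,U_r$ satisfies
\begin{equation}\label{split}
g(x(U_0),\dots,x(U_r))\ge\zeta r .
\end{equation}
Splitting off record $i$ gives $a(x_i^*)\ge1+\zeta$. Giving each record the mask $x_i^*$ and grouping equal masks then yields a state with at most $2^{C_1}$ pieces. An atom with one record has only one-piece states.

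(iii) In a regular atom all shared values are latent values of one entity. The masks $x_i^*$ are therefore compatible, and they form one piece with gain $G=g(x_i:i\in K)$. By monotonicity, the chain rule and \eqref{split}, the pieces of $\tau$ have total gain at most $G-\zeta$. Now apply \eqref{weight}.
\end{proof}

\subsection{Sums over Blocks}\label{a:sums}

Fix $b\ge1$ and a block $B'$. Let $S$ range over the sets of further records, with weak masks, for which $B'\cup S$ is a block. Let $\iota(S)$ count the records of $S$ in irregular clumps. Then
\begin{equation}\label{weak}
\sum_S b^{|S|}\,n^{\zeta\iota(S)}\,\frac{w(B'\cup S)}{w(B')}\le e^{Cb}.
\end{equation}
To see this, note from \eqref{post} that the ratio is at most the average of $\prod_{i\in S}Cn^{a(y_i)-1}I(y_i\subseteq y)$, where $y$ has its posterior distribution given $B'$. For fixed $y$, the inequality $1+t\le e^t$ and Lemma~\ref{lem:data}(iii) bound the sum over $S$ by
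\[
\exp\Big\{Cb\sum_{\text{weak }y'\subseteq y}n^{a(y')-1}\Big(Cn^{1-a(y')}+n^{\zeta}\,n^{1-a(y')-\eta+o(1)}\Big)\Big\}\le e^{Cb}.
\]

For a block $B$ let $\rho(B)=w(B)/\prod_Pw(P)$, where the product is over its pieces. A \emph{chain from $K$} is a list $(P_1,B_1),\dots,(P_k,B_k)$ in which $P_j$ is a piece of the block $B_j$, $P_1$ lies in the atom $K$, and each later $P_j$ lies in an atom met by an earlier block. Let $\iota_j$ count the irregular atoms met by $B_j$, other than the atom containing $P_j$. The \emph{weight} of the chain is $\prod_jb^{|B_j|}n^{\zeta\iota_j}\rho(B_j)$.

\begin{lemma}\label{lem:chain}
Fix $b$ and $k$. The chains of length at most $k$ from $K$ have total weight at most $n^{o(1)}$. Those that meet a prescribed atom $K'\ne K$ have total weight at most $n^{-\eta/2+o(1)}$.
\end{lemma}

\begin{proof}
First let $k=1$. There are $n^{o(1)}$ possible pieces $P$ in $K$, so fix one. The \emph{core} of $B$ consists of $P$ and all strong pieces of $B$. For the second claim, we add one weak piece from $K'$ if the core does not already meet $K'$. A single record has $w\ge1/C$. So by \eqref{weak}, summing over the rest of $B$ costs a constant factor, and it suffices to sum over cores.

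A core meets at most $L+1$ atoms and has $o(\log n)$ records. Let $Q_0,\dots,Q_r$ be the clumps it meets, where $Q_0$ is the clump of $K$. Let $y_j$ be the union of its masks in $Q_j$. By \eqref{weight} and the chain rule, $\log_n\rho$ is within $o(1)$ of the gain of the list of signatures of its pieces. Group this list first by atom and then by clump. Only $K$ can hold two pieces, and then one of them is weak, so that group has negative gain. Lemma~\ref{lem:atoms}(i) now gives
\[
\rho(\text{core})\le n^{g(y_0,\dots,y_r)+o(1)},
\]
with a further factor $n^{-\eta}$ if the core meets two atoms of one clump.

The shape of $(y_0,\dots,y_r)$ is light because the merging has stopped. There are $n^{o(1)}$ choices of $y_0$, and $n^{o(1)}$ cores within given clumps. So Lemma~\ref{lem:data}(ii) bounds the sum of $\rho$ over cores by $n^{o(1)}$.

Now consider the cores that meet $K'$, or that meet an irregular atom other than $K$. If that atom lies in $Q_0$, we have the further factor $n^{-\eta}$. Otherwise Lemma~\ref{lem:data}(ii) supplies the same factor. These cores therefore have total $\rho$ at most $n^{-\eta+o(1)}$. Their factor $n^{\zeta\iota}$ is at most $n^{\zeta L}=n^{\eta/2}$, and for all other cores it equals one. This proves both claims for $k=1$.

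For longer chains, the atom of $P_j$ can be chosen in at most $\prod_{i<j}2^{|B_i|}$ ways. Sum over the blocks from last to first, doubling $b$ each time. For the second claim, the first block that meets $K'$ has $P_j$ outside $K'$, so the sharper bound applies to it.
\end{proof}

\subsection{Cheap Maps}\label{a:cheap}

Let $U(k)=V(k)n^{-k}$. If $V(k)=N^k$, put $\tilde U=U$. In the other case the ratio $U(k+1)/U(k)=(N-k)/n$ may be close to zero, and we smooth it. Let $\alpha\in(0,1/20]$ be the constant chosen in section~\ref{a:drift}. Take a nondecreasing $\psi:\mathbb R\to[\alpha/2,A+1]$, with two bounded derivatives, such that $\psi(t)=t$ on $[\alpha,A]$. Define $\tilde U$ on the integers by $\tilde U(0)=1$ and $\tilde U(k+1)/\tilde U(k)=\psi((N-k)/n)$. In both cases the differences of $\log\tilde U$ satisfy
\begin{equation}\label{smooth}
|\Delta\log\tilde U|\le C,\qquad -C/n\le\Delta^2\log\tilde U\le0,\qquad|\Delta^3\log\tilde U|\le C/n^2 .
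\end{equation}
Until section~\ref{a:drift} we work with $\mu(\sigma)\propto\tilde U(|\sigma|)\prod_Bw(B)$.

Let $T$ map some set of configurations to configurations. Its \emph{load} is $\max_{\sigma'}\mu(T^{-1}\sigma')/\mu(\sigma')$. Call $T$ \emph{cheap} if there are maps $\mathrm{id}=T_0,T_1,\dots,T_M=T$ on its domain, with $M\le n^C$ and all loads at most $n^C$, such that $T_{k-1}\sigma$ and $T_k\sigma$ always agree after one record is deleted. A cheap map satisfies
\begin{equation}\label{cheap}
\sum_\sigma\mu(\sigma)\big(f(\sigma)-f(T\sigma)\big)^2\le n^C\cE_\mu(f).
\end{equation}
Indeed, let $H=\sum_i(f-\E_\mu[f\mid\sigma_{-i}])^2$, which has mean $\cE_\mu(f)$. The squared increment of $f$ at step $k$ is at most $2H(T_{k-1}\sigma)+2H(T_k\sigma)$. Cauchy--Schwarz and the load bounds give \eqref{cheap}.

A composition of boundedly many cheap maps is cheap. So is a map that applies, depending on $\sigma$, one of polynomially many cheap maps. We need two kinds.

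\paragraph{Rearranging is cheap.}
A \emph{rearrangement} replaces a given bounded collection of blocks, lying within boundedly many atoms, by another given bounded collection on the same records, and lowers the total gain by at most $C$. There are polynomially many rearrangements. To carry one out, move each record once, from its old block and mask to its new block and mask. Move first the records for which $a(y_i)$ increases. At every stage there are boundedly many blocks, so their total gain is $\sum_i(a(y_i)-1)+O(1)$. By the choice of order, this sum never falls below the smaller of its initial and final values. Hence $\mu(T_k\sigma)\ge n^{-C}\mu(\sigma)$ by \eqref{weight} and \eqref{smooth}. Each $T_k$ is injective, so its load is at most $n^C$.

\paragraph{Dissolving is cheap.}
To \emph{dissolve} the block containing a given record is to replace it by its pieces. First remove its weak pieces one at a time, always leaving at least one record. A preimage under $T_k$ is specified by the remaining block $B'$ and by the removed set $S$ with its old masks. By \eqref{weak} and \eqref{smooth}, the load is at most $Cn$. What remains is a single record or at most $L-1$ strong pieces, and one rearrangement finishes the job. The argument is unchanged if each weak piece that is an entire atom receives its reference mask along the way.

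\subsection{Removing Large Components}\label{a:large}

In a configuration, join two atoms if they meet a common block. A \emph{component} is a connected class of atoms together with its blocks. An atom is \emph{active} if it is irregular or has at least two pieces. Let $\Omega_0$ be the set of configurations in which every atom has at most $q$ pieces and every component has fewer than $m$ active atoms.

\begin{lemma}\label{lem:large}
There is a cheap map $\Phi$ on the complement of $\Omega_0$ with load $o(1)$.
\end{lemma}

\begin{proof}
All choices below are made by a fixed rule.

\emph{Case 1: some atom $K$ has more than $q$ pieces.} The \emph{type} of a piece is $x_i^*$ if it consists of the single record $i$. Otherwise it is the set of shared values in its signature. Some $m$ pieces of $K$ have the same type $y$. Dissolve the blocks that contain them.

If $y$ is strong, give each one-record piece among the $m$ the mask $y$, and restrict the masks in the others to shared values. This does not change their gains. Then merge the $m$ pieces, which raises the total gain by $(m-1)(a(y)-1)\ge(m-1)\eta$. If $y$ is weak, each of the $m$ pieces has at least two records, by Lemma~\ref{lem:atoms}(ii). Split one record off each. By the chain rule, every split raises the total gain by at least $1-a(y)\ge\eta$. In both situations the dissolved blocks form a chain from $K$.

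\emph{Case 2: every atom has at most $q$ pieces, and some component has at least $m$ active atoms.} An inactive atom meets only one block. So we can choose distinct active atoms $K_1,\dots,K_m$, each after the first sharing a block with an earlier one. Dissolve the at most $mq$ blocks that meet them, and rearrange each $K_j$ into its reference state.

List the dissolved blocks that meet $K_1$, then the remaining ones that meet $K_2$, and so on. For each block choose a piece in the first $K_j$ that it meets. This is a chain from $K_1$. Passing to a reference state never lowers $W$. If $K_j$ is regular, it raises $W$ by a factor of at least $n^{\zeta-o(1)}$, by Lemma~\ref{lem:atoms}(iii). If $K_j$ is irregular and $j>1$, then $K_j$ is counted in one of the exponents $\iota$ of the chain.

In both cases $\Phi$ consists of boundedly many dissolvings and rearrangements, so it is cheap. For a bounded $b$, \eqref{weight} and \eqref{smooth} give
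\[
\frac{\mu(\sigma)}{\mu(\Phi\sigma)}\le n^{-\zeta(m-1)+o(1)}\times(\text{weight of the chain}).
\]
The chain and $\Phi\sigma$ determine $\sigma$. There are at most $n$ starting atoms, so Lemma~\ref{lem:chain} bounds the load by $n^{1-\zeta(m-1)+o(1)}=o(1)$.
\end{proof}

Using $f^2\le2(f-f\circ\Phi)^2+2(f\circ\Phi)^2$ outside $\Omega_0$, together with \eqref{cheap}, we obtain
\begin{equation}\label{hardy}
\E_\mu f^2\le\E_\mu[f^2;\Omega_0]+n^C\cE_\mu(f)+o(1)\,\E_\mu f^2 .
\end{equation}

\subsection{Small Components Repel}\label{a:bochner}

The following criterion is known \cite{bcdp,kko,cccyz,gobel}. We include its short proof.

\begin{lemma}\label{lem:bochner}
Let $\nu$ be a positive probability distribution on a finite family of sets that is closed under taking subsets. Put $r_\Gamma=\nu(\sigma+\Gamma)/\nu(\sigma)$ and $r_{\Gamma\Gamma'}=\nu(\sigma+\Gamma+\Gamma')/\nu(\sigma)$, where a ratio is zero if an element is repeated or the set leaves the family. Suppose that for every $\sigma$ and every real vector $\phi$,
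\begin{equation}\label{criterion}
\sum_{\Gamma,\Gamma'}(r_{\Gamma\Gamma'}-r_\Gamma r_{\Gamma'})\phi_\Gamma\phi_{\Gamma'}\le\frac12\sum_\Gamma r_\Gamma\phi_\Gamma^2 .
\end{equation}
Then $\Var_\nu f\le2\,\E_\nu\sum_{\Gamma\in\sigma}\big(f(\sigma)-f(\sigma-\Gamma)\big)^2$.
\end{lemma}

\begin{proof}
Let $\phi_\Gamma(\sigma)=f(\sigma+\Gamma)-f(\sigma)$ and $\mathcal Lf=\sum_\Gamma r_\Gamma\phi_\Gamma(\sigma)-\sum_{\Gamma\in\sigma}\phi_\Gamma(\sigma-\Gamma)$. This generator is irreducible and reversible, with Dirichlet form $\mathcal D(f)=\E\sum_\Gamma r_\Gamma\phi_\Gamma^2$. The second difference $\delta_{\Gamma\Gamma'}=\phi_\Gamma(\sigma+\Gamma')-\phi_\Gamma(\sigma)$ is symmetric in $\Gamma,\Gamma'$. Expand the square and use $\E\sum_{\Gamma\in\sigma}G(\sigma-\Gamma,\Gamma)=\E\sum_\Gamma r_\Gamma G(\sigma,\Gamma)$. Writing $\phi,\phi',\delta$ for $\phi_\Gamma,\phi_{\Gamma'},\delta_{\Gamma\Gamma'}$, we get
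\begin{align*}
\E(\mathcal Lf)^2&=\mathcal D(f)+\E\sum_{\Gamma,\Gamma'}\Big\{r_\Gamma r_{\Gamma'}\phi\phi'+r_{\Gamma\Gamma'}\big[(\phi+\delta)(\phi'+\delta)-2\phi'(\phi+\delta)\big]\Big\}\\
&=\mathcal D(f)+\E\sum_{\Gamma,\Gamma'}\Big\{(r_\Gamma r_{\Gamma'}-r_{\Gamma\Gamma'})\phi\phi'+r_{\Gamma\Gamma'}\delta^2\Big\}\ \ge\ \tfrac12\mathcal D(f).
\end{align*}
Applied to eigenfunctions, this shows that the spectral gap is at least $1/2$.
\end{proof}

Call a component \emph{trivial} if it is a single atom whose blocks are the pieces of its reference state. A \emph{polymer} is a nontrivial component of some configuration in $\Omega_0$. Then $\Omega_0$ is in bijection with the sets of polymers that have no atom in common, and we apply Lemma~\ref{lem:bochner} to $\nu=\mu(\cdot\mid\Omega_0)$.

Let $|\Gamma|$ be the number of records in the polymer $\Gamma$, and let $d_\Gamma$ be the change in $|\sigma|$ when $\Gamma$ is added. Thus $|d_\Gamma|\le|\Gamma|$. By \eqref{smooth} and the maximality of the reference states, $r_\Gamma\le C^{|\Gamma|}\prod_{B\in\Gamma}\rho(B)$. If a polymer has at least two blocks, each of them meets an active atom. So a polymer has at most $mq$ blocks, and they can be listed as a chain from any of its atoms. For every fixed $b$, every $\sigma\in\Omega_0$ and all atoms $K\ne K'$, Lemma~\ref{lem:chain} gives
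\begin{equation}\label{codegree}
\sum_{\Gamma\ni K}b^{|\Gamma|}r_\Gamma\le n^{o(1)},\qquad
\sum_{\Gamma\ni K,K'}b^{|\Gamma|}r_\Gamma\le n^{-\eta/2+o(1)} .
\end{equation}

Fix $\sigma$ and let $k=|\sigma|$. Suppose that $\Gamma$ and $\Gamma'$ can each be added to $\sigma$, and that they have $j$ atoms in common. Then $r_{\Gamma\Gamma'}=r_\Gamma r_{\Gamma'}I(j=0)\,\Theta$, where by \eqref{smooth}
\[
\Theta=\frac{\tilde U(k+d_\Gamma+d_{\Gamma'})\,\tilde U(k)}{\tilde U(k+d_\Gamma)\,\tilde U(k+d_{\Gamma'})}
=1-\kappa\,d_\Gamma d_{\Gamma'}+O\big(C^{|\Gamma|+|\Gamma'|}n^{-2}\big)
\]
with $\kappa=-\Delta^2\log\tilde U(k)\in[0,C/n]$. Since $I(j=0)=1-j+(j-1)_+$,
\[
\frac{r_{\Gamma\Gamma'}}{r_\Gamma r_{\Gamma'}}-1=-j-\kappa\,d_\Gamma d_{\Gamma'}+\epsilon_{\Gamma\Gamma'},\qquad
|\epsilon_{\Gamma\Gamma'}|\le\binom j2+C_2^{|\Gamma|+|\Gamma'|}\Big(\frac jn+\frac1{n^2}\Big),
\]
for a constant $C_2\ge1$. The first two terms contribute
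\[
-\sum_K\Big(\sum_{\Gamma\ni K}r_\Gamma\phi_\Gamma\Big)^2-\kappa\Big(\sum_\Gamma d_\Gamma r_\Gamma\phi_\Gamma\Big)^2\le0
\]
to the left side of \eqref{criterion}. For the third term, let $t_\Gamma=(4C_2)^{|\Gamma|}$. By \eqref{codegree}, uniformly in $\Gamma$,
\[
\sum_{\Gamma'}r_{\Gamma'}|\epsilon_{\Gamma\Gamma'}|\frac{t_{\Gamma'}}{t_\Gamma}\le\frac{|\Gamma|^2n^{-\eta/2+o(1)}+C_2^{|\Gamma|}(|\Gamma|+1)\,n^{-1+o(1)}}{t_\Gamma}=o(1).
\]
Since $2|\phi_\Gamma\phi_{\Gamma'}|\le\phi_\Gamma^2t_{\Gamma'}/t_\Gamma+\phi_{\Gamma'}^2t_\Gamma/t_{\Gamma'}$, the third term contributes at most $o(1)\sum_\Gamma r_\Gamma\phi_\Gamma^2$. So \eqref{criterion} holds.

For each atom $K$, the map that deletes the polymer containing $K$ is cheap. Dissolve its at most $mq$ blocks, giving reference masks to the weak pieces that are entire atoms. Every other atom of the polymer is active or contains a strong piece. There are boundedly many of these, and each needs one rearrangement. If $\E_\nu f=0$, Lemma~\ref{lem:bochner} and \eqref{cheap} now give $\E_\mu[f^2;\Omega_0]\le n^C\cE_\mu(f)$. With \eqref{hardy}, this proves
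\begin{equation}\label{smoothed}
\Var_\mu f\le n^C\cE_\mu(f)\qquad\text{for all }f .
\end{equation}

\subsection{Removing the Smoothing}\label{a:drift}

If $V(k)=N^k$ then $\mu=\pi$ and we are done. Otherwise, let $R_\pi$ be the chain that picks a uniformly random $i$ and redraws $\sigma$ from $\pi(\cdot\mid\sigma_{-i})$. Its kernel is positive semidefinite, with Dirichlet form $\cE_\pi/n$. Define $R_\mu$ in the same way. Since $\min\mu\ge e^{-Cn\log n}$, \eqref{smoothed} shows that $R_\mu$ is within $o(1)$ of $\mu$ in total variation after $T=\lceil n^C\rceil$ steps, from every start. The two chains have the same transitions from any state with $|\sigma|\le(1-\alpha)n$.

Suppose that $|\sigma|\ge n/2$ and that $R_\pi$ picks a record that is alone in its block. Relative to $\sigma_{-i}$, staying alone has total weight at most $C$. Joining any given block with the empty mask has weight at least $1/(Cn)$. So the record joins another block with probability at least some $c_0\in(0,1]$ that depends only on $p$ and $A$. Set $\alpha=c_0/20$.

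If $|\sigma|\ge(1-2\alpha)n$, at most $4\alpha n$ records are not alone. Then $|\sigma|$ rises by one with probability at most $4\alpha$, and falls by one with probability at least $c_0(1-4\alpha)\ge16\alpha$. Compare with a biased random walk. From every start, with probability $1-o(1)$, $|\sigma|$ is below $(1-2\alpha)n$ at some time within $n^2$ steps, and it then stays at most $(1-\alpha)n$ until time $n^2+T$. Coupling the two chains from time $n^2$ gives
\[
\max_\sigma\big\|R_\pi^{\,n^2+T}(\sigma,\cdot)-\mu\big\|_{\mathrm{TV}}=o(1).
\]
Any two rows of $R_\pi^{\,n^2+T}$ are thus within distance $1/2$, so its second eigenvalue is at most $1/2$. The spectral gap of $R_\pi$ is therefore at least $1/(2(n^2+T))$. This is \eqref{poincare}. \qed

\section{Derivation of Theorem \ref{thm:lower}}\label{app:lower}

Assumptions (A1) and (A2) are immediate, and (A3) holds because $a$ is irrational. Let $\delta=2a-1$ and $k=\binom p2$. Call a set $S$ of $k$ records \emph{special} if it is exactly the set of records of one true entity, the slots of that entity have distinct values, and each pair of fields is the set of truly undistorted fields of exactly one record of $S$. With probability $1-o(1)$, at least $n/C$ labels have exactly $k$ records. Given the labels, each of these is special independently with probability at least $1/C$. So there are at least $n/C$ special sets with probability $1-o(1)$.

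Condition on a fixed set $S$ being special, on its records, and on its true latent entity $y^\circ$. We show that the stated bound then holds with probability $1-o(1)$. The expected number of special sets for which the argument fails is then $o(n)$, which proves the theorem.

\paragraph{A bottleneck.}
Let $E$ be the event that some $Y_j$ agrees with $y^\circ$ in at least $p/2$ fields. Let $H$ be the event that, for every label, the masks of the records of $S$ with that label together contain fewer than $p/2$ values of $y^\circ$. Both events are symmetric, and $E^c\subseteq H$. Only the update of $Y$ can change whether $E$ holds, and it cannot change whether $H$ holds. So a stationary sweep crosses between $E$ and $E^c$ with probability at most $2\Pi(E\cap H)$. Starting from $\Pi$ conditioned on the less likely of $E$ and $E^c$ gives
\begin{equation}\label{bottleneck}
\tmix(1/4)\ge\frac{\min\{\Pi(E),\Pi(E^c)\}}{8\,\Pi(E\cap H)} .
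\end{equation}

Let $\Pi'$ be the posterior of $Y$ under \eqref{model} given only the other $n-k$ records. For events determined by $(Y,\Lambda_S,z_S)$, the probability under $\Pi$ is proportional to
\[
Z(\cdot)=\sum_Y\Pi'(Y)\sum_{\Lambda_S,z_S}I(\cdot)\prod_{i\in S}\frac{\lambda_i(Y_{\Lambda_i})}{n} .
\]
Under our conditioning, the other records follow the model with $N-1$ labels. That law is at most $C$ times the law with $N$ labels, since a given label is unused with probability at least $1/C$. The average of a posterior is the prior, so
\begin{equation}\label{annealed}
\E\,\Pi'(Y)\le C\prod_j\theta(Y_j)\qquad\text{for every }Y .
\end{equation}

\paragraph{Both sides are heavy.}
By \eqref{annealed}, $\E\,\Pi'(E)\le Cn^{1-ap/2}=o(1)$. Giving the records of $S$ empty masks and arbitrary labels shows that $Z(E^c)\ge1/C$ with probability $1-o(1)$.

The other $n-k$ records always leave a label unused, and the entity with that label has its prior distribution. Hence $\Pi'(\text{some }Y_j=y^\circ)\ge\theta(y^\circ)$. Linking all of $S$ to such a label, with the true masks, gives $Z(E)\ge n^{\delta k-ap}/C$. This is at least $1/C$ because $\delta(p-2)\ge1$.

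\paragraph{The bottleneck is light.}
Let $\chi(u)=1-au+\delta u(u-1)/2$. This function is convex, $\chi(2)=0$, and
\[
\chi(p/2)=1-\frac p4+\frac{\delta p(p-4)}8\le1-\frac p8<0 .
\]
We bound $\E Z(E\cap H)$ by \eqref{annealed}, summing over the boundedly many configurations of $S$ allowed by $H$. Consider a block $B$ whose masks contain $u<p/2$ values of $y^\circ$ in all, with $u_i\in\{0,1,2\}$ of them in the mask of record $i$. Summing over its label and averaging over the prior gives at most $Cn^{g(B)}$. Values outside $y^\circ$ occur in only one record of $S$, so
\[
g(B)=1-au+\sum_{i\in B}(au_i-1)\le\chi(u).
\]
The inequality holds because $a<1$ and at most $\binom u2$ records have $u_i=2$. If $u\ge2$, then $g(B)\le0$ by convexity. If $u\le1$, the displayed formula gives $g(B)\le0$ directly.

The event $E$ also requires one label to agree with $y^\circ$ in $p/2$ fields. If this is the label of the block $B$, we get a further factor $Cn^{-a(p/2-u)}$, and that block contributes at most $Cn^{\chi(p/2)}$. If it is any other label, we get a factor $Cn^{1-ap/2}\le Cn^{\chi(p/2)}$. Therefore $\E Z(E\cap H)\le Cn^{1-p/8}$. By Markov's inequality, $Z(E\cap H)\le n^{1-p/8}\log n$ with probability $1-o(1)$. Substituting the three estimates into \eqref{bottleneck} completes the proof. \qed

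\end{document}
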